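# The approximation threshold of sparse weighted voting classifier selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse weighted voting classifier selection charges one unit for each misclassified observation and $C$ units for each base classifier used. With $m$ observations and $C=O(m^\delta)$, $\delta<1$, Goldberg and Eckstein proved it hard to approximate within $2^{\log^{1-\epsilon}m}$. We determine the best polynomial-time approximation factor, up to an absolute constant, for every penalty $0<C=o(m)$. It is $\Theta(R\log\log R/\log R)$, where $R=m/\max\{1,C\}$. For $C=0$, every constant multiple of $m/\log m$ is attainable, and no factor of smaller order is. The algorithms are deterministic, and the lower bounds assume that the clique problem has no randomized fixed-parameter algorithm. For $C=O(m^\delta)$, the same construction excludes the factor $R^{1-\epsilon}$ assuming only $\mathcal P\ne\mathcal{NP}$.

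*Keywords:* Weighted voting classification; Sparsity; Approximation algorithms; Hardness of approximation; Threshold weights

## 1. Introduction

This paper determines how closely a sparse weighted voting classifier can be optimized in polynomial time. We are given $m$ observations with labels $y\in\{-1,1\}^m$, and a matrix $H\in\{-1,0,1\}^{m\times u}$ recording the votes of $u$ base classifiers. Let $A=\operatorname{diag}(y)H$, with rows $A_i$. For a penalty $C\ge0$, the *sparse weighted voting classifier* (SWVC) problem is

$$z^*=\min_{\lambda\in\mathbb R^u_+}\ \operatorname{err}(\lambda)+C\|\lambda\|_0,\qquad \operatorname{err}(\lambda)=|\{i:A_i\lambda\le0\}|, \tag{1}$$

where $\|\lambda\|_0$ is the number of nonzero weights. Goldberg and Eckstein [12] count the rows with $A_i\lambda<1$ instead; rescaling $\lambda$ shows that the two versions are equivalent. Their main result [12, Proposition 3.3] is that, for $C=O(m^\delta)$ with $\delta<1$, no polynomial-time algorithm achieves the factor $2^{\log^{1-\epsilon}m}$ unless $\mathcal P=\mathcal{NP}$.

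Taking logarithms to base 2, put

$$R=\frac{m}{\max\{1,C\}},\qquad L(R)=\frac{\log R}{\log\log R}.$$

We assume $R\ge16$, so that $L$ is increasing. Our sharp lower bounds use the following randomized form of $\mathrm{FPT}\ne\mathrm W[1]$.

**(H)** *There is no function $f$ for which a bounded-error randomized algorithm decides in time $f(\kappa)n^{O(1)}$ whether an $n$-vertex graph has a clique of size $\kappa$.*

Our main result consists of the following matching bounds.

| Penalty | Attainable (Proposition 2.3) | Unattainable under (H) (Proposition 5.3) |
|---|---|---|
| $0<C=o(m)$ | $O(R/L(R))$ | $cR/L(R)$, for an absolute $c>0$ |
| $C=0$ | $\lceil\epsilon m/\log m\rceil$, for each $\epsilon>0$ | $o(m/\log m)$ |

For any constant positive penalty, the threshold is thus $\Theta(m\log\log m/\log m)$. Proposition 6.1 also replaces the factor in [12] by $R^{1-\epsilon}$ under the original assumption $\mathcal P\ne\mathcal{NP}$.

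Throughout, $[n]=\{1,\dots,n\}$, and a vector or measure is *$T$-sparse* if it has at most $T$ nonzero entries. In the lower bounds, prescribed penalty functions $C(m)$ and factors $\rho(m)$ are rational and computable in time polynomial in $m$.

## 2. Approximation by linear programming

The algorithm rests on a dichotomy. If an optimal classifier uses many features, a crude solution is good enough. If it uses few, its weights are small and a soft margin linear program (LP) can be rounded. We need the classical determinant bound, as in [12, Proposition 2.1], and a partitioning device of the kind used by Halldórsson [15].

**Lemma 2.1.** *If $\lambda\ge0$ has $k\ge1$ nonzeros, there is $\lambda'\ge0$, supported within the support of $\lambda$, such that $\|\lambda'\|_1\le k^k$ and $A_i\lambda'\ge1$ whenever $A_i\lambda>0$.*

**Proof.** The support, sign and margin conditions define a nonempty pointed polyhedron in $\mathbb R^k$. By Cramer's rule and Hadamard's inequality, each coordinate of a vertex is at most $k^{k/2}$. Finally, $k^{k/2+1}\le k^k$. □

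**Lemma 2.2.** *For any integer $j\ge1$, one can find in time $2^j(mu)^{O(1)}$ an $m$-sparse $\lambda\ge0$ with $\operatorname{err}(\lambda)\le\lceil m/j\rceil\min_{\lambda'\ge0}\operatorname{err}(\lambda')$.*

**Proof.** Split the rows into $j$ groups of size at most $\lceil m/j\rceil$. For every union $I$ of groups, find a vertex of $\{\lambda\ge0:A_i\lambda\ge1\text{ for }i\in I\}$ if there is one. Each such vertex is $m$-sparse. Return one with the fewest errors. The bound follows by taking $I$ to be the union of the groups on which a minimizer of $\operatorname{err}$ makes no error. □

**Proposition 2.3.** *SWVC has a deterministic polynomial-time approximation algorithm with factor $O(R/L(R))$, uniformly in $C$. For $C=0$ and each fixed $\epsilon>0$, the factor $\lceil\epsilon m/\log m\rceil$ is attainable.*

**Proof.** The second claim is Lemma 2.2 with $j=\lceil\epsilon^{-1}\log m\rceil$. For the first, suppose an optimal solution has $e^*$ errors and $k$ nonzeros. We return the best of three candidates.

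The first is $\lambda=0$, which costs $m$ and is optimal if $k=0$. If $k>L(R)/4$ and $C\ge1$, its cost is at most $(4R/L(R))Ck$.

The second comes from Lemma 2.2 with $j=\lceil\log m\rceil$. If $k>L(R)/4$ and $C<1$, then $R=m$, and its cost is at most

$$\lceil m/\log m\rceil e^*+Cm=O(R/L(R))\,(e^*+Ck).$$

The third handles $1\le k\le L(R)/4$. In this case $k^k\le W:=\lceil R^{1/4}\rceil$. By Lemma 2.1, the LP

$$\min\Big\{\sum_i\xi_i\ \Big|\ A\lambda+\xi\ge\mathbf1,\ \ \sum_j\lambda_j\le W,\ \ \lambda,\xi\ge0\Big\}$$

has value at most $(W+1)e^*$. Its optimal $\lambda$ therefore has at most $2(W+1)e^*$ rows with margin $A_i\lambda<1/2$.

We sparsify $\lambda$ by sampling, as in [18]. Draw $t=8W^2\lceil\log 2R\rceil$ columns independently, taking column $j$ with probability $\lambda_j/W$ and a zero column with the remaining probability. By Hoeffding's inequality, a row of margin at least $1/2$ has a nonpositive sampled sum with probability at most $\exp(-t/(8W^2))\le1/(2R)$. The expected number of such failures is at most $\max\{1,C\}/2$.

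The sums are integers in $[-t,t]$, so their conditional distributions can be computed by dynamic programming. The method of conditional expectations then finds a sample with at most $\lfloor\max\{1,C\}/2\rfloor\le C$ failures. Using its multiplicities as weights costs at most

$$2(W+1)e^*+C(t+1)=O(\sqrt R\log R)\,(e^*+Ck).$$

This is within the claimed factor. □

More generally, the factor $\lceil R/j\rceil$ is attainable in time $(mu)^{O(j)}$. If $k\le j$, enumerate the supports and tight constraints that can define the vertex in Lemma 2.1. Otherwise use $\lambda=0$ or Lemma 2.2. Every constant multiple of $R/L(R)$ is thus attainable in quasipolynomial time. An $\mathcal{NP}$-hardness proof at this scale would give quasipolynomial algorithms for all of $\mathcal{NP}$, which is why we use (H).

## 3. Forcing large weights despite misclassifications

To match Proposition 2.3, we need $O(K)$ features that force a weight ratio of $K^{\Omega(K)}$, even when a constant fraction of the rows may be misclassified. Håstad [16] and Alon and Vu [1] obtain this ratio when no errors are allowed. Diakonikolas and Servedio [7, Proposition 44] obtain $2^{\Omega(K)}$ at an error rate of order $1/K$. We borrow Håstad's use of characters ordered by degree, and add an averaging step that tolerates errors.

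Let $K=2^d$ with $d\ge1$. List the subsets of $[d]$ of size at least $d/2$ as $Z_1,\dots,Z_J$, in order of nondecreasing size. Then $K/2\le J<K$. Introduce real variables $\omega(x)$ for $x\in\{-1,1\}^d$, and nonnegative variables $\sigma_0,\dots,\sigma_J$. Define

$$S_j=\sum_{i=0}^j\sigma_i,\qquad \chi_j(x)=\prod_{l\in Z_j}x_l,\qquad f_j(a)=\chi_j(a)\sum_{x:\,x|_{Z_j}=a}\omega(x),$$

where $a\in\{-1,1\}^{Z_j}$. Let $\mathcal F_j$ be the set of functions $g$ on $\{-1,1\}^{Z_j}$ that equal $1$ on exactly half the points, $0$ on one point, and $-1$ on the rest. The values of each such $g$ sum to 1. For $j\in[J]$, consider

$$\sigma_j>\sum_a f_j(a), \tag{2a}$$

$$\sum_a g(a)f_j(a)>S_{j-1}\qquad(g\in\mathcal F_j). \tag{2b}$$

All coefficients of $\omega$ and $\sigma$ lie in $\{-1,0,1\}$. Give (2a) probability $1/(2J)$ and each inequality (2b) probability $1/(2J|\mathcal F_j|)$. These probabilities sum to 1, and each is at least $1/(2K3^K)\ge6^{-K}$.

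**Lemma 3.1.** *System (2) has a solution with $\sigma>0$. Moreover, if $\sigma\ge0$ and the inequalities violated by $(\omega,\sigma)$ have total probability less than $1/16$, then $S_J\ge K^{K/8}\sigma_0$.*

**Proof.** Set $\sigma_0=1$ and $\omega=\sum_i c_i\chi_i$. The coefficient of $c_i$ in $f_j(a)$ vanishes unless $Z_i\subseteq Z_j$, which implies $i\le j$. The coefficient of $c_j$ is $2^{d-|Z_j|}$ for every $a$, so $c_j$ has a positive coefficient on the left of (2b). Choosing $c_1,\sigma_1,c_2,\sigma_2,\dots$ in turn, each sufficiently large, satisfies (2).

For the second claim, call $j$ *good* if its violated inequalities have total probability less than $1/(8J)$. More than $J/2$ indices are good. For a good $j$, (2a) holds and fewer than a quarter of the inequalities (2b) fail.

Fix such a $j$ and a point $a$, and draw $g$ uniformly from $\mathcal F_j$. With probability $1/2$ we have $g(a)=1$. Conditional on this, the joint distribution of the other values is invariant under negation. The left side of (2b) is therefore at most $f_j(a)$ with probability at least $1/4$. Some such $g$ satisfies (2b), so $f_j(a)>S_{j-1}$.

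Summing over $a$ and using (2a) gives $S_j\ge\sigma_j\ge\sqrt K\,S_{j-1}$. At every other index, $S_j\ge S_{j-1}$. Hence $S_J\ge K^{J/4}\sigma_0\ge K^{K/8}\sigma_0$. □

## 4. A sparse linear formulation of the clique problem

We next express the clique problem through local measures with consistent marginals, as in Sherali and Adams [19] and the super-assignments of Dinur et al. [8]. The closest earlier argument is that of Hair and Sahai [14], who follow a label through sparse local tables using nearly injective evaluations. We use a hash tree [17]; recursive constructions of expanders from random tables appear in [6]. What matters here is that the support of the intended solution depends only on the clique size, however large a support we wish to exclude.

Let $\mathcal G$ be a graph on $[n]$. By adding universal vertices, we may assume that the clique size $\kappa\ge2$ is a power of two. Put $\eta=1/(8\kappa^4)$, and let $q\ge n$, $D$ and $T$ be positive integers.

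Take a complete binary tree with leaves $1,\dots,\kappa$, and let $I_v$ be the set of leaves below node $v$. Each internal node $v$, with children $v'$ and $v''$, has *tables* $h_{v,s}:[q]^2\to[q]$ for $s\in[D]$. Define $F_{v,s}:[q]^{I_v}\to[q]$ to be the identity at a leaf. At an internal node, put

$$P_{v,s}(w)=\big(F_{v',s}(w|_{I_{v'}}),\,F_{v'',s}(w|_{I_{v''}})\big),\qquad F_{v,s}=h_{v,s}\circ P_{v,s}.$$

For a map $F$ and a finite nonnegative measure $\nu$ on its domain, let

$$\operatorname{loss}(F,\nu)=\min_\phi\ \nu\{w:\phi(F(w))\ne w\}.$$

An optimal decoder $\phi$ returns a heaviest preimage. Suppose the atoms have masses $\nu_1\ge\dots\ge\nu_t>\nu_{t+1}=0$, and let $Y_i$ consist of the first $i$ atoms. Summation by parts gives

$$\operatorname{loss}(F,\nu)=\sum_i(\nu_i-\nu_{i+1})\big(i-|F(Y_i)|\big),\qquad \|\nu\|_1=\sum_i(\nu_i-\nu_{i+1})\,i. \tag{3}$$

Call the tables *$T$-decodable* if, for every $v$ and every $T$-sparse $\nu$ on $[q]^{I_v}$, some $s$ satisfies $\operatorname{loss}(F_{v,s},\nu)\le\eta\|\nu\|_1$.

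**Lemma 4.1.** *If $D=32\kappa^6$, $T\ge D$ and $q\ge T^4$, then independent uniformly random tables are $T$-decodable with probability at least $1-1/q$.*

**Proof.** Fix an internal node $v$, the tables strictly below it, and a set $Y\subseteq[q]^{I_v}$ of size $t\in[T]$. Expose the values of $h_{v,s}$ on $P_{v,s}(Y)$ one at a time, for all $s$. There are at most $Dt$ exposures. Each repeats an earlier value of the same table with conditional probability at most $T/q$. Thus the inequality

$$\sum_s\big(|P_{v,s}(Y)|-|F_{v,s}(Y)|\big)\le4\kappa t \tag{4}$$

fails with probability at most

$$\binom{Dt}{4\kappa t}(T/q)^{4\kappa t}\le(DT/q)^{4\kappa t}\le q^{-2\kappa t}.$$

There are at most $q^{\kappa t}$ choices of $Y$. So (4) holds for all $v$ and $Y$, except with probability at most $\kappa\sum_{t\ge1}q^{-\kappa t}\le1/q$.

Since $4\kappa/D=\eta/\kappa$, (3) and (4) show that the average over $s$ of $\operatorname{loss}(F_{v,s},\nu)-\operatorname{loss}(P_{v,s},\nu)$ is at most $\eta\|\nu\|_1/\kappa$. By decoding the two halves separately, $\operatorname{loss}(P_{v,s},\nu)$ is at most the sum of the losses of $F_{v',s}$ and $F_{v'',s}$ on the marginals of $\nu$. These marginals are also $T$-sparse. By induction, the average loss at $v$ is at most $(|I_v|-1)\eta\|\nu\|_1/\kappa\le\eta\|\nu\|_1$. □

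Introduce a *register* $X_i$ for every leaf, and a register $X_{v,s}$ for every internal node $v$ and $s\in[D]$. At a leaf, $X_{i,s}$ means $X_i$. A *view* is a set of at most five registers. An assignment of values in $[q]$ to a view is *legal* if it meets two conditions:

- Any two distinct leaf registers in the view hold adjacent vertices of $\mathcal G$.
- $X_{v,s}=h_{v,s}(X_{v',s},X_{v'',s})$ whenever all three registers belong to the view.

For each ordered pair $(V,U)$ of views, create a *block* $\mu_{V,U}$ of nonnegative variables, one for each legal assignment to $V$. We regard a block as a measure. The number $b$ of blocks depends only on $\kappa$ and $D$, and $D\le b\le(\kappa D+1)^{10}$.

We join the blocks by *links*, each of which is a set of homogeneous equations. For distinct $U$ and $V$, one link equates the marginals of $\mu_{V,U}$ and $\mu_{U,V}$ on $U\cap V$. These links form the first family. For each $V$, we also arrange the blocks $\mu_{V,U}$ in a path and equate consecutive blocks entrywise. The odd and even links of these paths form the second and third families.

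Write family $t$ as $B^t\mu=0$. A block meets at most one link of each family, so every column of $B^t$ has at most one nonzero entry, equal to $\pm1$. Each $B^t$ has at most $N:=bq^5$ rows and at most $N$ columns. We add zero rows so that it has exactly $N$ rows.

**Lemma 4.2.** *If $\mathcal G$ has a $\kappa$-clique, some binary $\mu$ with exactly $b$ ones satisfies $B^t\mu=0$ for $t=1,2,3$. If it has none and the tables are $T$-decodable, then every $T$-sparse $\mu\ge0$ satisfies*

$$\sum_{t=1}^3\|B^t\mu\|_1\ge\frac\eta b\,\|\mu\|_1.$$

**Proof.** Given a clique, place it in the leaves and evaluate all registers. Put a unit mass on the resulting assignment in each block.

For the second claim, take a counterexample and scale it so that $\|\mu\|_1=b$. The residuals of all links then total less than $\eta$. The links connect all the blocks, so every block has mass in $[1-\eta,1+\eta]$. Write $\mu_V=\mu_{V,V}$. For $U\subsetneq V$, the simple path through $(V,V),(V,U),(U,V),(U,U)$ shows that the marginal of $\mu_V$ on $U$ is within $\ell_1$ distance $\eta$ of $\mu_U$.

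For an event $\mathcal E$, let $\mathsf P(\mathcal E)=\mu_U(\mathcal E)$, where $U$ is the set of registers it mentions. Suppose $\mathcal E_0,\dots,\mathcal E_r$ together mention at most five registers, and $\mathcal E_0$ implies one of the other events on every legal assignment to those registers. A union bound in their common view gives

$$\mathsf P(\mathcal E_0)\le\sum_{i=1}^r\mathsf P(\mathcal E_i)+(r+1)\eta. \tag{5}$$

Let $X[w]$ be the value computed for register $X$ from leaf values $w$. We claim that each node $v$ has a register $Q_v$ and a map $\phi_v:[q]\to[q]^{I_v}$ such that

$$\mathsf P\big(X\ne X[\phi_v(Q_v)]\big)\le4(|I_v|^2-1)\eta \tag{6}$$

for every register $X$ at or below $v$. At a leaf, take its own register and the identity map.

At an internal node, let $\beta$ be the bound (6) for its children, and put

$$\hat w=\big(\phi_{v'}(Q_{v'}),\,\phi_{v''}(Q_{v''})\big).$$

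Every register $X$ at or below $v$ satisfies

$$\mathsf P(X\ne X[\hat w])\le2\beta+3\eta. \tag{7}$$

For $X$ strictly below $v$, this follows from (5) with $r=1$. For $X=X_{v,s}$, legality implies that a disagreement at $X$ forces one at $X_{v',s}$ or $X_{v'',s}$. We then apply (5) with $r=2$ to these three registers together with $Q_{v'}$ and $Q_{v''}$.

The image of $\mu_{\{Q_{v'},Q_{v''}\}}$ under $\hat w$ is $T$-sparse and has mass at most 2. Decodability supplies $s$ and $\phi_v$ with

$$\mathsf P\big(\phi_v(F_{v,s}(\hat w))\ne\hat w\big)\le2\eta.$$

Set $Q_v=X_{v,s}$. If $X\ne X[\phi_v(Q_v)]$, then

$$X\ne X[\hat w],\qquad\text{or}\qquad Q_v\ne F_{v,s}(\hat w),\qquad\text{or}\qquad\phi_v(F_{v,s}(\hat w))\ne\hat w.$$

These events mention at most four registers in all. By (5) and (7), the left side of (6) is at most

$$2(2\beta+3\eta)+2\eta+4\eta=4\beta+12\eta=4(|I_v|^2-1)\eta.$$

This proves the claim.

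Let $Q$ and $\phi$ belong to the root. For $i<j$, apply (5) and (6) in the view $\{Q,X_i,X_j\}$. The event that $\phi(Q)_i$ and $\phi(Q)_j$ are not adjacent vertices then has $\mu_{\{Q\}}$-measure at most $8\kappa^2\eta$. As there is no $\kappa$-clique, these events cover all values of $Q$. Hence $1-\eta\le\binom\kappa2\,8\kappa^2\eta\le1/2$, a contradiction. □

## 5. Inapproximability at the threshold

The bound in [12] is inherited from the minimum disagreement halfspace problem, through [2,3,9]. Much larger gaps are now known for related problems. Following OpenAI's polynomial-factor hardness for the closest vector problem, Song proved that the binary nearest codeword problem with block length $n$ is $\mathcal{NP}$-hard to approximate within $n^{1-\epsilon}$; see Gao's account [11]. Hair and Sahai [14] obtained the same factor for minimum distance over every field, including $\mathbb R$. These results leave a factor $n^\epsilon$ undetermined, whereas we can afford to lose only a constant.

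We must therefore test the equations of Section 4 with very few rows. Call $G\in\{-1,0,1\}^{p\times N}$ a *$(T,\tau)$-detector* if every $T$-sparse $x\in\mathbb R^N$ satisfies $|G_ix|\ge\|x\|_1/T^4$ for at least $\tau$ rows. Call $E\in\{0,1\}^{p\times N}$ a *$(T,\tau)$-disperser* if any $T$ of its columns together have ones in at least $\tau$ rows.

**Lemma 5.1.** *There are absolute constants $T_0,c_0$ with the following property. Suppose $p\ge T\ge\max\{T_0,3b/\eta\}$, $0<\tau\le p/32$ and $m\ge9p$. From the system of Section 4 and any $G\in\{-1,0,1\}^{p\times N}$, one can construct in time $(mN)^{O(1)}$ an SWVC matrix with $m$ rows such that:*

1. *If $\mathcal G$ has a $\kappa$-clique, some $\lambda\ge0$ has no errors and $\|\lambda\|_0\le b+c_0L(T)$.*
2. *If it has none, the tables are $T$-decodable, and $G$ is a $(T,\tau)$-detector, then every $T$-sparse $\lambda\ge0$ has at least $\tau$ errors.*

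*Suppose also that $N\le T^{30}$, and that $E\in\{0,1\}^{p\times N}$ has at most $\Delta$ ones per column. Then one can likewise construct a second matrix with $m$ rows such that:*

3. *If $\mathcal G$ has a $\kappa$-clique, some $\lambda\ge0$ has at most $b\Delta$ errors.*
4. *If the hypotheses of part 2 hold and $E$ is a $(T,\tau)$-disperser, then every $\lambda\ge0$ has at least $\tau$ errors.*

**Proof.** Let $K$ be the least power of two with $K^{K/8}\ge T^{40}$. Then $3K\le c_0L(T)$ for an absolute $c_0$, and $6^K\le T\le p$ if $T_0$ is large. The weight vector is $\lambda=(\mu,\sigma,\omega^+,\omega^-)$, where $\omega=\omega^+-\omega^-$. It has at most $3K$ coordinates outside $\mu$.

We describe each row by the inequality that makes it correctly classified. First take the $6p$ rows

$$\sigma_0\pm G_iB^t\mu>0\qquad(i\in[p],\ t\in[3]). \tag{8}$$

Their coefficients lie in $\{-1,0,1\}$, by the column structure of $B^t$. Next, take $\lfloor\pi p\rfloor$ copies of each inequality (2), where $\pi$ is its probability. This uses at most $p$ rows, and $\lfloor\pi p\rfloor\ge\pi p/2$ because $\pi p\ge1$. Fill the remaining rows, of which there are at least $2p$, with copies of

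$$\mathbf1^\top\mu-S_J>0. \tag{9}$$

For the second matrix, replace $p$ copies of (9) by

$$\sigma_0-E_i\mu>0\qquad(i\in[p]), \tag{10}$$

discarding any surplus columns of $E$.

Given a clique, take $(\omega,\sigma)$ from Lemma 3.1, and let $\mu$ be a large multiple of the binary vector in Lemma 4.2. This satisfies (2), (8) and (9), and violates at most $b\Delta$ rows of (10). Parts 1 and 3 follow.

Now assume the hypotheses of part 2, and suppose $\lambda$ has fewer than $\tau$ errors in either matrix. Then (9) holds, and the violated inequalities (2) have total probability less than $2\tau/p\le1/16$. Lemma 3.1 gives

$$\|\mu\|_1>T^{40}\sigma_0. \tag{11}$$

For any $T$-sparse $\mu'\ge0$, Lemma 4.2 provides $t$ with $\|B^t\mu'\|_1\ge\|\mu'\|_1/T$. The vector $B^t\mu'$ is also $T$-sparse, so

$$|G_iB^t\mu'|\ge\|\mu'\|_1/T^5\quad\text{for at least $\tau$ indices }i. \tag{12}$$

In part 2, take $\mu'=\mu$. By (11), each of these indices violates one of its two rows in (8), a contradiction.

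In part 4, let $\mu'$ retain only the entries of $\mu$ that exceed $\sigma_0$. There are fewer than $T$ of them, since otherwise $\tau$ rows of (10) would fail. Also $\|\mu-\mu'\|_1\le T^{30}\sigma_0$. For each index in (12), it follows that

$$|G_iB^t\mu|\ge(T^{35}-T^{25}-T^{30})\sigma_0\ge\sigma_0.$$

This gives the same contradiction. □

A Chernoff bound alone would require about $T\log N$ random rows for a detector. To remove the logarithm we use the Littlewood–Offord inequality of Erdős [10]: if at least $k$ entries of $x$ have magnitude at least $a>0$, then a uniformly random sign vector $g$ satisfies $\Pr(|g^\top x|<a)\le k^{-1/2}$.

**Lemma 5.2.** *Let $1\le T\le p/400$ and $N\le p^{22}$, and draw $G$ uniformly from $\{-1,1\}^{p\times N}$. With probability tending to 1 as $p\to\infty$, uniformly in $T$ and $N$, every $T$-sparse $x$ satisfies $|G_ix|\ge\|x\|_\infty/(8T)$ for at least $p/4$ rows.*

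**Proof.** Normalize so that $\|x\|_\infty=1$, and round each entry to the nearest multiple of $1/(8T^2)$. This changes each $G_ix$ by at most $1/(16T)$. It therefore suffices to prove the bound $1/(4T)$ for the rounded vectors. At most $(16NT^2+1)^j\le p^{24j}$ of them are $j$-sparse. We consider three cases.

First, suppose $x$ is $\sqrt p$-sparse. Some entry has magnitude 1, so $|G_ix|\ge1$ with probability at least $1/2$. Fewer than $p/4$ rows have this property with probability at most $\exp(-p/8)$. The union bound over these vectors is $p^{24\sqrt p}\exp(-p/8)=o(1)$.

Second, suppose more than $\sqrt p$ entries have magnitude at least $1/(4T)$. Then $|G_ix|<1/(4T)$ with probability at most $p^{-1/4}$. This happens in at least half the rows with probability at most $2^pp^{-p/8}$. The union bound is $p^{24T}2^pp^{-p/8}=o(1)$, since $24T\le0.06p$.

In the remaining case, delete the entries of magnitude less than $1/(4T)$. The result is a vector of the first kind, and each $G_ix$ changes by at most $1/4$. So $|G_ix|\ge3/4$ in at least $p/4$ rows. □

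**Proposition 5.3.** *Assume (H).*

*(a) There is an absolute constant $c>0$ such that, for every penalty function with $0<C(m)=o(m)$, no randomized polynomial-time algorithm approximates SWVC within $cR\log\log R/\log R$ for all large $m$.*

*(b) For $C=0$, no such algorithm achieves a factor $\rho(m)=o(m/\log m)$.*

**Proof.** Given $(\mathcal G,\kappa)$, set $D=32\kappa^6$, so that $b=\kappa^{O(1)}$. For an integer $m\ge n$, put

$$p=\lfloor m/9\rfloor,\qquad q=m^4,\qquad T=\lfloor R/4000\rfloor,\qquad\tau=p/32.$$

Call $m$ *admissible* if $T$ exceeds both $3b/\eta$ and a sufficiently large constant. For such $m$,

$$D\le T\le p/400,\qquad N\le m^{21}\le p^{22},\qquad\tau\ge m/320.$$

Choose the tables and $G$ at random. By Lemmas 4.1 and 5.2, with probability at least $0.99$ the tables are $T$-decodable and $G$ is a $(T,\tau)$-detector. Here we use $\|x\|_\infty/(8T)\ge\|x\|_1/T^4$ for $T$-sparse $x$.

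(a) Take the least admissible $m$ with $R\ge2^{b^2}$, which ensures $L(R)\ge b$. Use the first matrix of Lemma 5.1. If there is a clique, then

$$z^*\le(1+c_0)\,C\,L(R).$$

If there is none, then with probability at least $0.99$,

$$z^*\ge\min\{\tau,\,C(T+1)\}\ge CR/4000,$$

because $CR\le m$. For $c<1/(4000(1+c_0))$, an approximation within $cR/L(R)$ distinguishes these cases.

(b) Now $R=m$, so $N\le T^{30}$. In each column of $E$, place ones at $\Delta=\lceil22\log m\rceil$ independent uniform positions. The probability that some $T$ columns have all their ones within at most $p/2$ rows is at most

$$N^T2^p2^{-\Delta T}\le2^pm^{-T}=o(1).$$

The second matrix of Lemma 5.1 has $z^*\le b\Delta$ if there is a clique. Otherwise $z^*\ge m/320$ with probability at least $0.98$. Take the least admissible $m$ with $\rho(m)b\Delta<m/320$. Again the approximation distinguishes the two cases.

In both parts, the requirements on $m$ hold whenever $m\ge\max\{n,f_0(\kappa)\}$, for some function $f_0$. The reduction and the approximation algorithm thus decide the clique problem in time $f(\kappa)n^{O(1)}$, contrary to (H). □

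When $0<C=O(m^\delta)$ with $\delta<1$, the proof gives $f(\kappa)=2^{\kappa^{O(1)}}$. In that range, (H) is needed only for functions of this form.

## 6. Derandomizing the reduction

At the price of a factor $R^\epsilon$, we can replace all three random objects by explicit ones. This gives an SWVC counterpart of the coding results in [11,14], and shows that the construction also implies [12, Proposition 3.3].

We use Cheraghchi's linear version of the expanders of Guruswami, Umans and Vadhan [13], as stated in [5, Theorem 12 and Lemma 8]. For fixed $\alpha>0$, and given $l$, $T\le2^l$ and $\theta>0$, there are explicit linear maps $\Gamma_1,\dots,\Gamma_D:\mathbb F_2^l\to\mathbb F_2^r$ with

$$D=O\big((l\log T/\theta)^{1+1/\alpha}\big),\qquad2^r\le DT^{1+\alpha},$$

such that $\sum_s|\Gamma_s(Y)|\ge(1-\theta)D|Y|$ whenever $|Y|\le T$. By (3), every $T$-sparse nonnegative measure $\nu$ then has $\operatorname{loss}(\Gamma_s,\nu)\le\theta\|\nu\|_1$ for some $s$.

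**Proposition 6.1.** *Let $0\le C=O(m^\delta)$ with $0\le\delta<1$, and let $\epsilon>0$. Unless $\mathcal P=\mathcal{NP}$, SWVC has no polynomial-time approximation algorithm with factor $R^{1-\epsilon}$.*

**Proof.** We reduce from the clique problem with $\kappa\le n$ and $n$ large. Fix a rational $\alpha\in(0,1/10]$ with $5\alpha<\epsilon(1-\delta)$. Let $T$ be the least power of two that is at least $n^a$, for a constant $a$ chosen below, and put $q=T^4$.

*The tables.* Identify $[q]$ with $\mathbb F_2^{\log q}$. Take the maps above with $l=\kappa\log q$, $\theta=\eta$ and exponent parameter 1. Then $b/\eta\le(n\log T)^{O(1)}$, with an absolute exponent. Choose $a$ so that $3b/\eta\le T^\alpha$ for large $n$. In particular $N\le T^{21}$ and $2^r\le q$, so we may regard $\mathbb F_2^r$ as a subspace of $[q]$.

Let $F_{v,s}(w)$, for internal $v$, be $\Gamma_s$ applied to $w$ extended by zeros outside $I_v$. At the parent of two leaves this defines the table directly. At higher nodes, linearity lets us take the table to be addition. These tables are $T$-decodable.

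*The detector.* Take a second family of maps, with $l=\lceil\log N\rceil$, $\theta=1/4$ and exponent parameter $\alpha$. It has $D'=(\log T)^{O(1)}$ members. Fix a constant $k$ with $k^\alpha\ge400$, large enough that Lemma 5.2 supplies a $400k\times k$ sign matrix $G_0$ for all vectors in $\mathbb R^k$. Let $M=k^j$ be the least power of $k$ that is at least both $T$ and the size of the range of these maps. Then $M\le T^{1+\alpha+o(1)}$.

Represent the maps, restricted to $N$ points, by matrices $\Phi_s\in\{0,1\}^{M\times N}$ with a single one in each column. For a $T$-sparse $x$, choose $s$ with loss at most $\|x\|_1/4$ on the measure $|x|$. Subtracting all other magnitudes in each fiber from the largest one, as in [4], gives $\|\Phi_sx\|_1\ge\|x\|_1/2$. Hence $\|\Phi_sx\|_\infty\ge\|x\|_1/(2T)$.

The matrix $G_0^{\otimes j}$ has $(400k)^j\le M^{1+\alpha}$ rows. Applying its factors one at a time shows that, for every $x'\in\mathbb R^M$, at least $(100k)^j\ge T$ entries of $G_0^{\otimes j}x'$ have magnitude at least

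$$\|x'\|_\infty/(8k)^j\ge\|x'\|_\infty/T^2.$$

Let $p=\lceil T^{1+3\alpha}\rceil$, which exceeds $D'M^{1+\alpha}$ for large $n$. Stack the sign matrices $G_0^{\otimes j}\Phi_s$ and add zero rows. The result is a $(T,T/2)$-detector with $p$ rows.

*The disperser.* Stacking the matrices $\Phi_s$ themselves and adding zero rows gives a $(T,T/2)$-disperser with $p$ rows and $\Delta=D'$.

Now apply Lemma 5.1 with $m=9p$ and $\tau=T/2$. If $C>0$, the first matrix gives $z^*\le CT^\alpha$ when there is a clique, and $z^*\ge\min\{1,C\}T/2$ otherwise. If $C=0$, the second gives $z^*\le D'T^\alpha$ and $z^*\ge T/2$, respectively. In either case the gap is at least

$$RT^{-4\alpha-o(1)}\ge Rm^{-5\alpha}>R^{1-\epsilon},$$

since $R=\Omega(m^{1-\delta})$. The reduction is deterministic and takes polynomial time. □

## 7. Conclusion

Under (H), the best polynomial-time approximation factor for SWVC is $\Theta(R\log\log R/\log R)$ throughout the range $0<C=o(m)$. The term $\log R/\log\log R$ is, up to a constant, the number of features at which the necessary weights become too large for soft margin rounding. At $C=0$ the threshold falls to order $m/\log m$, so even an arbitrarily small positive penalty changes the order of the best factor.

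Two questions remain open. Our sharp reductions are randomized, and we do not know whether the deterministic assumption $\mathrm{FPT}\ne\mathrm W[1]$ suffices. Our lower bounds also use the constraint $\lambda\ge0$ in (1). We do not establish them for the special case in which the base classifiers are closed under negation.
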